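# Sparse Semi-supervised Regularization Using the Gap Eluder Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Insensitive losses are used in semi-supervised learning to reduce the number of unlabeled examples on which a predictor depends. We determine, up to a squared logarithm, how many terms of such a regularizer must be kept in the worst case. When the insensitive tube may be widened by a factor $K$, the answer is a combinatorial quantity $N$, the eluder dimension with gap $K$. For every function class and every weighted sample, some $O(N\delta^{-2}\ln^2(2N/\delta))$ reweighted terms reproduce the regularizer from both sides, up to this widening and a factor $1+\delta$. The same terms serve all functions and all nondecreasing insensitive losses, and the bound involves neither the sample size nor the weights. The squared $\varepsilon$-insensitive loss alone can require $N$ terms.

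As a consequence, every weighted graph on $n$ vertices has a reweighted subgraph with $n^{1+1/k}\,\mathrm{polylog}(n)$ edges that works for all losses and all metric output spaces with $K=2k-1$. This subgraph is both a cut sparsifier and a $(2k-1)$-spanner. Each of the two graphs can be routed in the other along paths of at most $2k-1$ edges with congestion $(1+\delta)(2k-1)$. We also bound the number of unlabeled examples needed by multi-view support vector machines, and give an algorithm for convex losses.

**Keywords:** semi-supervised learning, insensitive loss, sparsification, eluder dimension, graph spanner, Rademacher complexity

## 1. Introduction

Many semi-supervised methods use unlabeled data through a regularizer with a large number of terms. Co-regularization has one term per example, which measures the disagreement between views (Sindhwani et al., 2005). Manifold regularization has one term per edge of a graph (Belkin et al., 2006). The number of terms governs the cost of training, and in co-regularization it also governs the cost of each prediction.

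Tsang and Kwok (2007) and Sun and Shawe-Taylor (2010) sought sparsity through losses that ignore small disagreements. The latter authors use $(r-\varepsilon)_+^2$ for multi-view support vector machines (SVMs), and propose extensions to graph regularizers and other convex losses. Terms inside the tube drop out of the solution, but no bound is given on how many remain. We ask how many terms are really needed to represent the regularizer.

Existing sparsification theory does not answer this question. Linear-size sparsifiers are known for the squared loss (Batson et al., 2012) and the absolute loss (Reis and Rothvoss, 2026), and near-linear ones for losses satisfying growth conditions (Jambulapati et al., 2024). Insensitive losses admit no such result. On a complete graph, put $f(a)=\varepsilon$, $f(b)=-\varepsilon$ and $f=0$ elsewhere. Only the edge $ab$ leaves the tube, so no edge can be deleted. Some widening of the tube is therefore necessary. We determine the trade-off between the widening $K$ and the number of terms, for arbitrary function classes.

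The closest earlier work treats $0/1$-valued terms, where widening plays no role. Brakensiek and Guruswami (2025) showed that weighted sparsifiability of a set system is governed by its chain length. Brakensiek et al. (2026) removed the dependence on the size of the ground set, and Lovett et al. (2026) sharpened the unweighted bounds. These results do not give ours: the example above shows that the edge sets leaving the tube have chain length $\binom n2$. Nor can one sparsify repeatedly, since the widening factors would multiply. Our proof instead matches a small sample directly against an independent copy of itself, and then averages over the copy.

For graphs, the result combines the guarantees of spanners (Althöfer et al., 1993) and cut sparsifiers (Benczúr and Karger, 1996) in a stronger property. A cut sparsifier gives mutual routings with congestion $O(\log n)$ through the flow-cut gap (Linial et al., 1995), with no control of path length. Decompositions into short-path routers control length but lose factors such as $n^{O(1/k)}$ in congestion (Haeupler et al., 2022; Chuzhoy and Parter, 2025). Barhum et al. (2007) treated sums of distances over the complete graph. To our knowledge, constant length together with constant congestion at size $n^{2-\Omega(1)}$ was not known for general graphs.

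Section 2 states the main theorem and proves the lower bound. Sections 3 and 4 prove the upper bound. Section 5 gives an algorithm for convex losses, Section 6 treats graph and multi-view regularizers, and Section 7 concludes.

## 2. Sparse Insensitive Regularizers

Let $X$ be a finite set of terms with positive weights $w$, and write $w(A)=\sum_{x\in A}w(x)$. Each member $f$ of a class $\mathcal F$ has residuals $r_f:X\to[0,\infty)$. For two views, $r_f(x)=|f_1(x)-f_2(x)|$. For a graph, $r_f(ab)=|f(a)-f(b)|$.

For $\varepsilon\ge0$, an *$\varepsilon$-insensitive loss* is any nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ that vanishes on $[0,\varepsilon]$. The regularizer is $\sum_x w(x)\varphi(r_f(x))$.

### 2.1 Gap Eluder Dimension

The following is a two-threshold, maximum-norm version of the eluder dimension of Russo and Van Roy (2013).

**Definition 1** *Let $K\ge1$. A sequence $x_1,\dots,x_m$ in $X$ is independent if for each $i$ there are $f\in\mathcal F$ and $t\ge\varepsilon$ such that*
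$$r_f(x_j)\le t\quad\text{for all }j<i,\qquad r_f(x_i)>Kt .$$
*The gap eluder dimension $N=N(\varepsilon,K)$ is the greatest length of an independent sequence.*

We assume $N\ge1$, since otherwise $v=0$ satisfies the inequalities below.

**Theorem 2** *For $0<\delta\le1$ there are weights $v\ge0$ on $X$, with at most*
$$C\,N\,\delta^{-2}\ln^2(2N/\delta)\tag{1}$$
*nonzero entries, such that every $f\in\mathcal F$ and every $\varepsilon$-insensitive loss $\varphi$ satisfy*
$$
\begin{aligned}
\sum_x w(x)\,\varphi\big(r_f(x)/K\big)&\le(1+\delta)\sum_x v(x)\,\varphi\big(r_f(x)\big),\\
\sum_x v(x)\,\varphi\big(r_f(x)/K\big)&\le(1+\delta)\sum_x w(x)\,\varphi\big(r_f(x)\big).
\end{aligned}\tag{2}
$$
*Here $C$ is an absolute constant.*

The weights $v$ are chosen before the labels, the loss and the regularization coefficient. Let $J$ be any supervised objective, let $\varphi$ vanish on $[0,K\varepsilon]$, and let $\hat f$ minimize $J(f)+\gamma\sum v\,\varphi(r_f)$ over $\mathcal F$. Applying (2) to $\varphi$ and to $\varphi(K\,\cdot)$ gives
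$$J(\hat f)+\frac{\gamma}{1+\delta}\sum w\,\varphi(r_{\hat f}/K)\le\inf_{f\in\mathcal F}\Big\{J(f)+(1+\delta)\gamma\sum w\,\varphi(Kr_f)\Big\}.\tag{3}$$
There is no additive error, so (3) remains informative however large $\gamma$ or the sample is.

### 2.2 Lower Bound

The dimension is necessary for the same $K$, even for a single loss and with $1+\delta$ replaced by any constant. The use of rapidly decreasing weights follows the $0/1$ case (Brakensiek and Guruswami, 2025).

**Theorem 3** *Let $\varepsilon>0$, and suppose that $\{r_f:f\in\mathcal F\}$ is closed under multiplication by numbers in $(0,1]$. For every $A\ge1$ there is a weighted set of $N$ terms with the following property. If weights $v$ on these terms satisfy (2) for $\varphi(r)=(r-\varepsilon)_+^2$, with $A$ in place of $1+\delta$, then all $N$ entries of $v$ are positive.*

**Proof** Take an independent sequence $x_1,\dots,x_N$, and scale its witnesses $f_i$ so that $t=\varepsilon$. Put
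$$a=\min_i\varphi(r_{f_i}(x_i)/K)>0,\qquad b=\max_{i,j}\varphi(r_{f_i}(x_j)),$$
and let $w(x_i)=\eta^i$ with $\eta\le1/2$. The second inequality in (2), applied to $f_i$, gives $a\,v(x_i)\le2Ab\eta^i$. If $v(x_i)=0$, the first inequality gives
$$a\eta^i\le Ab\sum_{j>i}v(x_j)\le4A^2b^2\eta^{i+1}/a .$$
This is false when $\eta<a^2/(4A^2b^2)$. ■

The factor $\delta^{-2}$ is also necessary in general. For $0/1$-valued functions on a graph and $\varepsilon=0$, we have $N\le n-1$, and (2) makes $v$ a cut sparsifier. Cut sparsifiers can require $\Omega(n/\delta^2)$ edges when $\delta>n^{-1/2}$ (Andoni et al., 2014).

### 2.3 Reformulation Using Sets

For $T\subseteq X$, define
$$U(T)=\{x:\ r_f(x)>Kt\text{ and }r_f\le t\text{ on }X\setminus T,\text{ for some }f\in\mathcal F,\ t\ge\varepsilon\}.$$
Thus $U(T)\subseteq T$ consists of the terms that are no longer controlled once $T$ is deleted. We prove the following stronger statement.

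**Theorem 4** *There are weights $v\ge0$, with support size bounded by (1), such that for all $T\subseteq X$,*
$$w(U(T))\le(1+\delta)\,v(T),\qquad v(U(T))\le(1+\delta)\,w(T).\tag{4}$$

To deduce Theorem 2, fix $f$ and $t\ge\varepsilon$, and take $T=\{r_f>t\}$. Then $\{r_f>Kt\}\subseteq U(T)$, so (2) holds for the loss $\mathbf 1\{r>t\}$. Taking limits gives it for $\mathbf 1\{r\ge t\}$ with $t>\varepsilon$. Every $\varepsilon$-insensitive loss is an integral of such losses, because $\varphi(r)=\int_0^\infty\mathbf 1\{\varphi(r)>s\}\,ds$.

The proof needs a relative form of independence. Let $\mathcal Q$ be a collection of subsets of $X$. We say that $A$ *$\mathcal Q$-spans* $x$ if every $T\in\mathcal Q$ with $x\in U(T)$ meets $A$. A set spans its own elements, and a larger set spans at least as much. Spanning need not be transitive.

A sequence is *$\mathcal Q$-independent* if no term is $\mathcal Q$-spanned by its predecessors. Equivalently, each term $x$ has a *witness* $T\in\mathcal Q$ that avoids its predecessors and satisfies $x\in U(T)$. Let $\dim_{\mathcal Q}(Y)$ be the greatest length of such a sequence in $Y$. Every $\mathcal Q$-independent sequence is independent in the sense of Definition 1.

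## 3. Matching Two Samples

In this section we replace half of the total weight by a few terms. We fix two collections $\mathcal Q^+$ and $\mathcal Q^-$, one for each inequality in (4).

### 3.1 Pruning

Given points of two colors, we delete points until each color dominates the other. The next lemma shows that many deletions are needed only if a simple function predicts the colors. The function is described by a short subsequence, as in sample compression (Littlestone and Warmuth, 1986).

**Lemma 5** *Let $y_1,\dots,y_{2M}\in X$, let $Y$ be the set of these points, and put $q=\dim_{\mathcal Q^+}(Y)+\dim_{\mathcal Q^-}(Y)$. There is a set $\mathcal G$ of at most $(9M)^q$ functions $Y\to\{-1,0,1\}$ with the following property. For every coloring $\sigma\in\{\pm1\}^{2M}$ there are $Z\subseteq\{1,\dots,2M\}$ and $g\in\mathcal G$ such that, for both signs $c$ and all $T\in\mathcal Q^c$,*
$$\#\{i\in Z:\sigma_i=-c,\ y_i\in U(T)\}\le(1+\delta)\,\#\{i\in Z:\sigma_i=c,\ y_i\in T\},\tag{5}$$
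*and*
$$2M-|Z|\le\frac3\delta\sum_{i=1}^{2M}\sigma_i\,g(y_i).\tag{6}$$

**Proof** Start with all indices in $Z$. At step $t=1,2,\dots$, if (5) fails for some $c$ and $T$, delete the indices counted on either side. Give those on the left the stamp $2t+1$, and those on the right the stamp $2t$. Every step deletes an index, so the process ends with (5) satisfied. Give the survivors the stamp $\infty$.

If $a$ indices have odd stamps and $b$ have even stamps, then $a\ge(1+\delta)b$. Hence
$$a-b\ge\frac{\delta}{2+\delta}(a+b)\ge\frac\delta3\,(2M-|Z|).\tag{7}$$

For each color $c$, scan the indices of that color in nonincreasing order of stamp. Select an index if its point is not $\mathcal Q^c$-spanned by the points of that color selected so far. The selected points of color $c$ are $\mathcal Q^c$-independent, so at most $q$ indices are selected in all.

Let $L_c(s)$ be the set of selected points of color $c$ with stamp at least $s$. Let $\tau_c(y)$ be the largest $s$, among $\infty$ and the selected stamps of color $c$, for which $L_c(s)$ $\mathcal Q^c$-spans $y$. Put $\tau_c(y)=0$ if there is none. Define $g(y)$ to be $1$, $0$ or $-1$ according as $\tau_+(y)$ is greater than, equal to or less than $\tau_-(y)$.

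By the selection rule, $\tau_{\sigma_i}(y_i)$ is at least the stamp of $i$. In particular, $\sigma_ig(y_i)\ge0$ for every survivor.

Now let $i$ have stamp $2t+1$, and let $c$ and $T$ be those used at step $t$. Then $\sigma_i=-c$ and $y_i\in U(T)$. Every index of color $c$ with stamp above $2t$ survived step $t$, so its point lies outside $T$. Thus $\tau_c(y_i)\le2t<\tau_{-c}(y_i)$, which gives $\sigma_ig(y_i)=1$.

Each of the remaining $b$ indices contributes at least $-1$. Therefore $\sum_i\sigma_ig(y_i)\ge a-b$, and (6) follows from (7).

Finally, $g$ depends on the stamps only through their relative order. It is determined by the list of selected indices in nonincreasing order of stamp, with two bits for each entry. One bit gives the color. The other says whether the stamp equals the preceding one, the first being compared with $\infty$. There are at most $(8M+1)^q\le(9M)^q$ such lists, and this set of lists does not depend on $\sigma$. ■

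### 3.2 Averaging over the Second Sample

The constraints (5) are linear in the counts, so they survive averaging. Averaging over one sample turns it into part of the full weight function, while the other sample stays sparse.

**Lemma 6** *Let $\mu\ge0$ be nonzero weights on $X$, and let $Y$ consist of $2M$ independent draws from $\mu/\mu(X)$. Suppose that*
$$\mathbb E\big[\dim_{\mathcal Q^+}(Y)+\dim_{\mathcal Q^-}(Y)\big]\le\bar q,\qquad M\ge288\,\bar q\,\delta^{-2}\ln(9M).$$
*Let $S^+$ be a sample of $M$ independent draws from the same distribution. For each outcome of $S^+$ there are weights $0\le\mu'\le\mu$ and $\nu\ge0$, with $\nu$ supported on $S^+$ and $\nu(X)\le\mu(X)$, such that*
$$
\begin{aligned}
\mu'(U(T))&\le(1+\delta)\,\nu(T)&&\text{for }T\in\mathcal Q^+,\\
\nu(U(T))&\le(1+\delta)\,\mu'(T)&&\text{for }T\in\mathcal Q^-.
\end{aligned}\tag{8}
$$
*Moreover, $\mathbb E\,\mu'(X)\ge\mu(X)/2$.*

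**Proof** Draw $y_1,\dots,y_{2M}$ and independent Rademacher variables $\sigma_1,\dots,\sigma_M$, and put $\sigma_{M+i}=-\sigma_i$. Let $S^c$ list the member of color $c$ from each pair $(y_i,y_{M+i})$. Then $S^+$ and $S^-$ are independent samples of size $M$.

We use Massart's (2000) bound: a finite set $\mathcal A$ of vectors of Euclidean norm at most $R$ satisfies $\mathbb E\max_{a\in\mathcal A}\langle\sigma,a\rangle\le R\sqrt{2\ln|\mathcal A|}$. Given the points, apply it to the vectors $(g(y_i)-g(y_{M+i}))_{i\le M}$ with $g\in\mathcal G$, whose norms are at most $2\sqrt M$. By (6) and Jensen's inequality,
$$\mathbb E\,(2M-|Z|)\le\frac6\delta\sqrt{2M\bar q\ln(9M)}\le\frac M2 .\tag{9}$$

Let $z^c(x)$ count the indices in $Z$ with color $c$ and point $x$. Define
$$\nu=\frac{\mu(X)}M\,\mathbb E[z^+\mid S^+],\qquad \mu'=\frac{\mu(X)}M\,\mathbb E[z^-\mid S^+].$$
Given $S^+$, the expected number of copies of $x$ in $S^-$ is $M\mu(x)/\mu(X)$, so $\mu'\le\mu$. Since $z^+$ counts members of $S^+$, the weights $\nu$ have the stated support and total. The conditional expectation of (5) is (8). By (9), at least $M/2$ indices of color $-1$ survive on average, which proves the last claim. ■

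## 4. Number of Retained Terms

We can apply Lemma 6 again to the remainder $\mu-\mu'$. Each piece of weight is replaced only once, so the widening does not accumulate. The number of rounds would, however, depend on the weights. This section removes that dependence and completes the proof of Theorem 4.

### 4.1 Strength Classes

In analogy with Benczúr and Karger (1996), define the *strength* of a term by
$$s(x)=\min\{w(T):x\in U(T)\}.$$
Strengths are positive. A term that lies in no $U(T)$ has infinite strength and will receive weight zero.

**Lemma 7** *For every $\theta>0$, we have $w(\{x:s(x)\le\theta\})\le N\theta$.*

**Proof** As long as possible, choose $x_i\notin T_1\cup\dots\cup T_{i-1}$ of strength at most $\theta$, together with $T_i$ such that $x_i\in U(T_i)$ and $w(T_i)\le\theta$. In reverse order the $x_i$ are independent. Hence at most $N$ sets $T_i$ cover all terms of strength at most $\theta$. ■

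Put $\Lambda=\ln(2N/\delta)$. For real $1\le q\le12N$, let $M(q)=\lceil C_1q\Lambda/\delta^2\rceil$. For a large enough absolute constant $C_1$, we have $M(q)\ge288\,q\,\delta^{-2}\ln(9M(q))$ throughout this range. Set
$$\rho=32N\,M(12N)/\delta,\qquad X_j=\{x:\rho^j\le s(x)<\rho^{j+1}\}\quad(j\in\mathbb Z).$$
Then $\ln\rho=O(\Lambda)$, and Lemma 7 gives $w(X_j)\le N\rho^{j+1}$.

### 4.2 Sharing the Dimension among the Classes

We assign two collections to each class. In decreasing order of $j$, let $\mathcal Q_j^+$ consist of the sets disjoint from $B_{j+4}\cup B_{j+8}\cup\cdots$, and let $B_j$ be a longest $\mathcal Q_j^+$-independent sequence in $X_j$. This is well defined because only finitely many classes are nonempty.

Let $\mathcal Q_j^-=\{T:w(T)<\rho^{j+2}\}$. Let $q_j^-$ be the maximum of $\mathbb E\dim_{\mathcal Q_j^-}(Y)$ over all random subsets $Y\subseteq X_j$ satisfying
$$\Pr(x\in Y)\le w(x)\,\rho^{1-j}\qquad\text{for all }x\in X_j.\tag{10}$$

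**Lemma 8** *We have $\sum_j|B_j|\le4N$ and $\sum_jq_j^-\le8N$.*

**Proof** Restrict $j$ to one residue modulo $4$. The concatenation of the $B_j$ in decreasing order of $j$ is independent, so it has length at most $N$. This proves the first bound.

For the second, draw sets $Y_j$ attaining $q_j^-$, independently for different $j$. In each $Y_j$ choose a longest $\mathcal Q_j^-$-independent sequence and its witnesses, without looking at the other sets. By (10), a witness $T$ chosen for class $j$ meets $Y_{j+4}\cup Y_{j+8}\cup\cdots$ with conditional probability at most
$$w(T)\rho^{-j-3}\le1/\rho\le1/2 .$$
Discard the terms whose witnesses do so. The remaining terms, concatenated in decreasing order of $j$, are independent. Their expected number is at least $\frac12\sum_jq_j^-$. Thus each residue contributes at most $2N$. ■

### 4.3 Assembling the Weights

If $B_j$ is empty, put $v_j=0$. Otherwise let $q_j=|B_j|+q_j^-$, which lies in $[1,12N]$, and start with $\mu$ equal to $w$ restricted to $X_j$. While $\mu(X)>\delta\rho^j/(16N)$, apply Lemma 6 with $\mathcal Q_j^\pm$ and $M=M(q_j)$. Choose an outcome with $\mu'(X)\ge\mu(X)/2$, and replace $\mu$ by $\mu-\mu'$.

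The lemma applies with $\bar q=q_j$. Indeed, $\dim_{\mathcal Q_j^+}(Y)\le|B_j|$, and the sample satisfies (10) because
$$\Pr(x\in Y)\le\frac{2M\mu(x)}{\mu(X)}\le\frac{32MN\,w(x)}{\delta\rho^j}\le w(x)\rho^{1-j}.$$
There are at most $\lceil\log_2(16N^2\rho/\delta)\rceil=O(\Lambda)$ rounds. Let $v_j$ be the sum of the weights $\nu$ obtained. Summing over rounds gives
$$v_j(X)\le2N\rho^{j+1},\tag{11}$$
$$w(U(T)\cap X_j)\le(1+\delta)v_j(T)+\frac{\delta\rho^j}{16N}\qquad\text{for }T\in\mathcal Q_j^+,\tag{12}$$
$$v_j(U(T))\le(1+\delta)\,w(T\cap X_j)\qquad\text{for }T\in\mathcal Q_j^-.\tag{13}$$
These also hold when $B_j$ is empty, since then $U(T)\cap X_j=\emptyset$ for every $T\in\mathcal Q_j^+$.

Let $\beta$ give weight $\delta\rho^j/(4N)$ to each member of each $B_j$, and define
$$v=\beta+\sum_jv_j .$$
By Lemma 8, the support of $v$ has size at most
$$4N+O(\Lambda)\sum_{j:B_j\ne\emptyset}M(q_j)=O(N\Lambda^2/\delta^2).$$

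We verify the first inequality in (4). Suppose $U(T)\neq\emptyset$. If $U(T)$ meets $X_j$, then $T$ meets $B_j\cup B_{j+4}\cup\cdots$, since otherwise $B_j$ could be extended. Let $h$ be the largest index for which $T$ meets $B_h$. Then $U(T)$ meets only classes with $j\le h$, and $T\notin\mathcal Q_j^+$ is possible only for $j\le h-4$. By (12),
$$w(U(T))\le(1+\delta)\sum_jv_j(T)+\sum_{j\le h}\frac{\delta\rho^j}{16N}+\sum_{j\le h-4}N\rho^{j+1}.$$
The last two sums total at most
$$\frac{\delta\rho^h}{8N}+2N\rho^{h-3}\le\frac{\delta\rho^h}{4N}\le\beta(T).$$
Hence $w(U(T))\le(1+\delta)v(T)$.

For the second inequality, every $x\in B_j\cap U(T)$ satisfies $\rho^j\le s(x)\le w(T)$. Lemma 8 therefore gives $\beta(U(T))\le\delta w(T)$. We use (13) when $T\in\mathcal Q_j^-$ and (11) otherwise, obtaining
$$v(U(T))\le\delta w(T)+(1+\delta)w(T)+\sum_{j:\,\rho^{j+2}\le w(T)}2N\rho^{j+1}\le(1+3\delta)\,w(T).$$
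Replacing $\delta$ by $\delta/3$ proves Theorem 4, and with it Theorem 2. ■

## 5. Dual Certificates

The construction above is existential. For convex losses, duality turns its main step into a convex program.

A *certificate* for $x$ is a vector $c\ge0$ on $X$ with $c(X)\le1$ such that
$$r_f(x)/K\le\sum_yc(y)\,r_f(y)+(1-c(X))\,\varepsilon\qquad\text{for all }f\in\mathcal F.$$
In this section, assume that each $x$ has a compact convex set $\mathcal C_x$ of certificates, and that whenever $x\notin U(T)$, some member of $\mathcal C_x$ vanishes on $T$. Section 6 gives such sets for graphs and kernels.

Write $\mu\preceq\nu$ if there are $c_x\in\mathcal C_x$ with $\sum_x\mu(x)c_x\le\nu$. This relation is preserved under addition. By Jensen's inequality, it implies
$$\sum\mu\,\varphi(r_f/K)\le\sum\nu\,\varphi(r_f)$$
for all $f$ and all convex $\varepsilon$-insensitive losses.

**Lemma 9** *If $\mu(U(T))\le\nu(T)$ for all $T$, then $\mu\preceq\nu$.*

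**Proof** For $\ell:X\to[0,\infty)$, put $d_\ell(x)=\min_{c\in\mathcal C_x}\langle c,\ell\rangle$. By the separating hyperplane theorem, it suffices to show $\langle\mu,d_\ell\rangle\le\langle\nu,\ell\rangle$ for every such $\ell$. If $x\notin U(\{\ell>t\})$, some certificate for $x$ is supported on $\{\ell\le t\}$, so $d_\ell(x)\le t$. Thus $\mu(\{d_\ell>t\})\le\nu(\{\ell>t\})$. Integrating over $t\ge0$ completes the proof. ■

**Theorem 10** *Let $\bar N\ge N$ be given, let $w_{\min}=\min_xw(x)$, and put $R=\lceil\log_2(2w(X)/(\delta w_{\min}))\rceil$. By solving $R$ convex programs and $|X|$ convex feasibility problems, one obtains with probability at least $1/2$ weights $v$ such that*
$$w\preceq(1+2\delta)v,\qquad v\preceq(1+2\delta)w .$$
*Their support has size $O(R\bar N\delta^{-2}\ln(2\bar N/\delta))$.*

**Proof** Choose $M=O(\bar N\delta^{-2}\ln(2\bar N/\delta))$ as in Lemma 6 with $\bar q=2\bar N$, and start with $\mu=w$. In each round, draw $M$ terms from $\mu/\mu(X)$. Maximize $\mu'(X)$ over $0\le\mu'\le\mu$ and $\nu\ge0$ supported on the sample, subject to
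$$\mu'\preceq(1+\delta)\nu,\qquad\nu\preceq(1+\delta)\mu'.$$
This program is convex in the scaled certificates. Replace $\mu$ by $\mu-\mu'$, stopping if it vanishes.

Apply Lemma 6 with $\mathcal Q^\pm$ containing all subsets, followed by Lemma 9. They show that each round at least halves the expected remaining weight. After $R$ rounds, $\mu(X)\le\delta w_{\min}$ with probability at least $1/2$.

Now scan $X$ once, adding $x$ to a set $B$ whenever no member of $\mathcal C_x$ is supported on $B$. The resulting sequence is independent, and every term has a certificate supported on $B$. Let $\beta$ put weight $\delta w_{\min}$ on each member of $B$. Then $\mu\preceq\beta$. Also $\beta\preceq\delta w$, because every $x$ has a certificate supported on $\{x\}$. Take $v$ to be $\beta$ plus the sum of the weights $\nu$. ■

## 6. Applications

### 6.1 Graph Regularizers

Let $X$ be the edge set of a simple graph $G$ on $n$ vertices. Let $\mathcal F$ contain all maps from the vertices to all metric spaces, with $r_f(ab)=\mathrm{dist}(f(a),f(b))$. This covers real, multiclass and structured outputs.

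For an integer $K\ge1$, let $\mathrm{ex}(n,K)$ be the largest number of edges in an $n$-vertex graph with no cycle of length at most $K+1$. The Moore bound gives $\mathrm{ex}(n,2k-1)\le n^{1+1/k}+n$ (Alon et al., 2002).

**Theorem 11** *Every weighted graph $(G,w)$ has a reweighted subgraph $(H,v)$ with $O(\mathrm{ex}(n,K)\,\delta^{-2}\ln^2(2n/\delta))$ edges and the following properties.*

1. *The inequalities (2) hold for all maps into metric spaces and all nondecreasing losses with $\varphi(0)=0$.*
2. *Every cut is preserved within a factor $1+\delta$.*
3. *For every set $T$ of edges of $H$, the edges of $G$ whose ends are more than $K$ steps apart in $H-T$ have total weight at most $(1+\delta)v(T)$.*
4. *The weights of either graph, taken as demands, can be routed fractionally in the other along paths of at most $K$ edges. Each edge carries at most $(1+\delta)K$ times its weight.*

*Conversely, for some unweighted graph, property 1 for real-valued functions and the loss $(r-\varepsilon)_+^2$ with any fixed $\varepsilon>0$ requires $\mathrm{ex}(n,K)$ edges.*

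**Proof** Take $\varepsilon=0$. An edge $ab$ lies in $U(T)$ exactly when $a$ and $b$ are more than $K$ steps apart in $G-T$. One direction is the triangle inequality. For the other, take $t=1$ and let $f$ be the distance from $a$ in $G-T$, truncated at $K+1$.

An independent sequence therefore contains no cycle of length at most $K+1$, since the last edge of the cycle would be spanned by the others. So $N\le\mathrm{ex}(n,K)$, and Theorem 4 applies.

Property 1 follows as in Section 2.3. Property 2 holds because $U(T)=T$ for a cut. Property 3 is (4) applied to $T$ together with all edges outside $H$. For property 4, apply Lemma 9 with $\mathcal C_{ab}$ the convex hull of the vectors $\mathbf 1_P/K$, where $P$ ranges over paths of at most $K$ edges from $a$ to $b$.

For the converse, take a graph attaining $\mathrm{ex}(n,K)$. For each edge $e$, the truncated distance in $G-e$, multiplied by $\varepsilon$, has residual $(K+1)\varepsilon$ on $e$ and at most $\varepsilon$ elsewhere. The first inequality in (2) forces $v(e)>0$. ■

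Flows along paths of bounded length can be written as flows in a layered graph. The programs of Theorem 10 are then linear programs of polynomial size, and they construct the routings of property 4.

The congestion factor $K$ is needed in both directions. Suppose $G$ has $m$ unit-weight edges and no cycle of length at most $K$, and let $H$ have at most $\eta m$ edges. Suppose that $\sum w\,r_f\le A\sum v\,r_f$ and $\sum v\,r_f\le A'\sum w\,r_f$ for all $f$, as routings with congestions $A$ and $A'$ would imply. The path metrics of $H$ and of $G-H$, truncated at $K$, give
$$K(1-\eta)m\le A\,v(X),\qquad K\,v(X)\le A'(1+K\eta)m .$$
Hence $AA'\ge K^2(1-\eta)/(1+K\eta)$. For example, on balanced complete bipartite graphs any $o(n^2)$ edges force $AA'\ge9-o(1)$. Theorem 11 attains $9(1+\delta)^2$ on every graph with $O(n^{3/2}\delta^{-2}\ln^2(2n/\delta))$ edges.

### 6.2 Sparse Multi-view SVMs

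Let $X$ be the set of examples, let $\kappa_1,\kappa_2$ be the kernels of the two views, and let $r_f=|f_1-f_2|$. Every minimizer of the objective of Sun and Shawe-Taylor (2010), with any reweighting of its agreement terms, lies in
$$\mathcal F=\{(f_1,f_2):\gamma_n(\|f_1\|^2+\|f_2\|^2)\le1\},$$
where $\gamma_n>0$ is the norm regularization coefficient. This is because the zero pair has objective value $1$. Write $\Gamma_S$ for the Gram matrix of $\kappa_1+\kappa_2$ on $S$.

**Corollary 12** *Let $\varepsilon>0$, and suppose that $\det(I+\Gamma_S/(\gamma_n\varepsilon^2))\le2^D$ for every $D$-element set $S\subseteq X$. Then (2) holds with $K=\sqrt D$ and $O(D\delta^{-2}\ln^2(2D/\delta))$ retained examples.*

**Proof** We use the usual determinant argument for eluder dimensions (Russo and Van Roy, 2013). Put $a_x=(\kappa_1(x,\cdot),-\kappa_2(x,\cdot))$, so that $r_f(x)=|\langle f,a_x\rangle|$. Suppose $x_1,\dots,x_D$ is independent, and let
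$$A_i=\gamma_n\varepsilon^2I+\sum_{j<i}a_{x_j}\otimes a_{x_j}.$$
A witness $(f,t)$ for $x_i$ satisfies $\langle f,A_if\rangle\le Dt^2<\langle f,a_{x_i}\rangle^2$. The Cauchy-Schwarz inequality gives $\langle a_{x_i},A_i^{-1}a_{x_i}\rangle>1$. The determinant in the hypothesis equals $\prod_i(1+\langle a_{x_i},A_i^{-1}a_{x_i}\rangle)>2^D$, a contradiction. Thus $N<D$. ■

By the representer theorem, the predictor in (3) uses only the labeled and the retained examples. If the $a_x$ lie in the unit ball of a $d$-dimensional space, the determinant is at most $(1+D/(d\gamma_n\varepsilon^2))^d$. We may then take $D=O(d\ln(2+1/(\gamma_n\varepsilon^2)))$, however many unlabeled examples there are.

This widening is nearly necessary. Random normalized sign vectors give $\lfloor e^{d/(16K^2)}\rfloor$ unit vectors with pairwise inner products at most $1/(2K)$ in absolute value. When $4\gamma_nK^2\varepsilon^2\le1$, they are independent, with witnesses $2K\varepsilon a_x$. By Theorem 3, size polynomial in $d$ then requires $K=\Omega(\sqrt{d/\ln d})$.

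Theorem 10 also applies. If $x\notin U(T)$, separation shows that $a_x/K$ lies in the convex hull of $\{\pm a_y:y\notin T\}$ and the ball of radius $\varepsilon\sqrt{\gamma_n}$. We can therefore let $\mathcal C_x$ consist of those $c\ge0$ for which some $\alpha$ satisfies
$$|\alpha(y)|\le c(y)\text{ for all }y,\qquad\Big\|a_x/K-\sum_y\alpha(y)a_y\Big\|\le(1-c(X))\,\varepsilon\sqrt{\gamma_n}.$$
The resulting programs are second-order cone programs of polynomial size.

### 6.3 More than Two Views

With several views, let $r_f(x)=\max_{a,b}|f_a(x)-f_b(x)|$. Suppose that each view partitions the examples into cells on which all of its functions vary by at most $\eta$. Let $n$ be the total number of cells over all views.

**Corollary 13** *For $\varepsilon>0$ and $K=2k-1+2k\eta/\varepsilon$, we have $N\le n^{1+1/k}+n$.*

**Proof** For each term of an independent sequence, take two views attaining the maximum for its witness, and join the corresponding cells by an edge. Suppose this multigraph has a cycle of length at most $2k$. Let $x$ be the last term on the cycle, with witness $(f,t)$. Going around the cycle gives $r_f(x)\le(2k-1)t+2k\eta\le Kt$, a contradiction. The Moore bound now applies. ■

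The number of retained examples is thus controlled by the sum of the cell counts of the views, although the number of cell combinations in the data can be as large as their product.

## 7. Conclusion

We showed that the gap eluder dimension determines, up to a squared logarithm, how many terms an insensitive regularizer needs in the worst case. One sparse set of weights serves all nondecreasing insensitive losses, and the squared $\varepsilon$-insensitive loss is essentially the hardest of them. For graphs, the optimal size is the extremal number for short cycles, up to the same factor. For kernel co-regularization, the size is bounded by an effective dimension, at a widening that is nearly unavoidable.

Two questions remain open. We do not know whether the logarithms in (1) can be removed. Our algorithm covers convex losses and pays a logarithm of the total weight, and an efficient construction with the full guarantee of Theorem 4 is not known to us.
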